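# A short proof that adversarial attacks converge to ∞-curves of maximal slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weigand, Roith and Burger showed that a semi-implicit scheme, which contains the iterative fast gradient sign method, converges along a subsequence to an ∞-curve of maximal slope. They also showed that such curves exist in metric spaces. We derive both theorems from one short argument, which needs neither variational interpolation nor subdifferential calculus. A single penalized minimization per time step yields a nearby point whose slope is controlled by the available decrease of the energy. Summation and Fatou's lemma then identify the limit of every scheme that almost minimizes the energy over small balls. For the sign method, this removes the assumption of a Lipschitz gradient. We also shorten the proof of their characterization of ∞-curves of maximal slope in the ∞-Wasserstein space.

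## 1 Introduction

This paper concerns curves of maximal slope [1, 5] in the limit case $p=\infty$, which Weigand, Roith and Burger [17] connected to adversarial attacks. Given a classifier $h$, a loss $\ell$ and an input $x^0\in\mathbb R^m$ with label $y$, an attacker minimizes $f=-\ell(h(\cdot),y)$ over the cube $C=\{x:\|x-x^0\|_\infty\le\varepsilon\}$. The iterative fast gradient sign method [10, 13] does this by setting

$$x^{k}=\Pi_C\big(x^{k-1}-\tau\operatorname{sign}\nabla f(x^{k-1})\big),\tag{IFGSM}$$

where $\Pi_C$ clips each coordinate. The main theorem of [17] identifies the limit $\tau\to0$ of a semi-implicit scheme in Banach spaces, of which (IFGSM) is a special case.

The proof in [17] has two stages. For the implicit scheme, one minimizes the energy over balls of every radius in $(0,\tau]$, which defines De Giorgi's variational interpolation. The minimal value is differentiated with respect to the radius, and the derivative is compared with the slope. For the semi-implicit scheme, the construction is repeated with the linearized energy, and subdifferential calculus relates the slopes of the two energies. Variational interpolation also underlies the general existence theory in [1, 16], and minimization over growing balls already occurs in [15].

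We replace both stages by Lemma 2.2, whose proof takes a few lines. The lemma involves only the true energy and does not refer to any scheme. To treat a given scheme, it is then enough to compare *values* of energies.

The ingredients have precedents. Lemma 2.2 is a form of the decrease principle of nonsmooth analysis [3], or of Ioffe's basic lemma [11], and its proof is the penalization behind Ekeland's principle [7]. Drusvyatskiy, Ioffe and Lewis [6] used the basic lemma to construct descent curves by projecting onto sublevel sets and reparametrizing the limit. Their theorem assumes local geodesics, compactness in the metric topology and a continuity property of the energy, and it does not concern the schemes studied here. For $p=2$, Fleißner [8] treated approximate minimizers by summing Moreau–Yosida difference quotients, and our summation is the counterpart of hers for $p=\infty$. The contribution of this paper is to combine these two ideas into a direct proof of the theorems of [17].

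Among other related works, Kovalev [12, Theorem 1] bounds the smallest subgradient norm along the same semi-implicit iteration, in finite dimensions and for Lipschitz gradients. Ekeland's principle is used in [4] to define a relaxed scheme for $p=2$. The recent approximation by elliptic regularization in [9] relies on the classical existence theorem.

### 1.1 Setup

Let $(\mathcal S,d)$ be a metric space with open balls $B_\tau(x)$ and closed balls $\overline B_\tau(x)=\{z:d(x,z)\le\tau\}$. Fix $T>0$ and a functional $\mathcal E:\mathcal S\to(-\infty,+\infty]$ with nonempty domain $\operatorname{dom}\mathcal E=\{\mathcal E<\infty\}$. The metric derivative of an absolutely continuous curve $u:[0,T]\to\mathcal S$ is denoted by $|u'|$.

**Metric slope.** For $x\in\operatorname{dom}\mathcal E$ let

$$|\partial\mathcal E|(x)=\limsup_{z\to x}\frac{(\mathcal E(x)-\mathcal E(z))^+}{d(x,z)},$$

with value $0$ at isolated points. Outside the domain, the slope is $+\infty$. It is a *strong upper gradient* if, for every absolutely continuous $u$, the function $|\partial\mathcal E|\circ u$ is Borel and

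$$|\mathcal E(u(t))-\mathcal E(u(s))|\le\int_s^t|\partial\mathcal E|(u(r))\,|u'|(r)\,dr\qquad\text{for all } s\le t.\tag{1.1}$$

**Curves of maximal slope.** An absolutely continuous curve $u$ is an *∞-curve of maximal slope* if $\mathcal E\circ u$ agrees a.e. with a non-increasing function $\psi$ and

$$|u'|(t)\le1,\qquad\psi'(t)\le-|\partial\mathcal E|(u(t))\qquad\text{for a.e. }t.\tag{InfFlow}$$

This holds, with $\psi=\mathcal E\circ u$, for every 1-Lipschitz curve in $\operatorname{dom}\mathcal E$ that satisfies the energy dissipation equality

$$\mathcal E(u(t))+\int_0^t|\partial\mathcal E|(u(r))\,dr=\mathcal E(u(0))\qquad\text{for all }t\in[0,T].\tag{EDE}$$

### 1.2 Main results

We prove the following statements under the hypotheses of [17] or weaker ones. No result of [17] is used.

**Existence** (Corollary 2.4; [17, Theorem 2.11]). *Under (A1)–(A4) below, every point of $\operatorname{dom}\mathcal E$ is the initial value of an ∞-curve of maximal slope satisfying (EDE).*

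**Convergence to curves of maximal slope** (Theorem 3.3; [17, Theorem 3.16]). *Under (A1)–(A6), a subsequence of the semi-implicit scheme converges at every time to such a curve.*

**Convergence of IFGSM** (Theorem 5.1; [17, Corollary 5.3, Theorem 5.5]). *The same is true of (IFGSM) and of normalized gradient descent, for every $f\in C^1(\mathbb R^m)$.*

All three follow from Theorem 2.3, whose proof uses only the direct method, a diagonal argument and Fatou's lemma.

We also prove the other two results highlighted in [17]: the differential inclusion (Proposition 3.2) and the characterization in the Wasserstein space (Theorem 4.2). There the simplification lies in the computation of the Wasserstein slope, which no longer needs the measurable maximum theorem or weak continuity of the potential.

### 1.3 Outline

Section 2 contains the main argument. Together with Section 3.3, it forms the complete proof of the convergence theorem. Sections 3.2 and 4 give the two characterizations and are not needed for the convergence results. Section 5 treats (IFGSM).

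## 2 Infinity flows in metric spaces

### 2.1 Assumptions

We use the assumptions of [17, Section 2.1].

- **(A1)** $\mathcal S$ carries a Hausdorff topology $\sigma$, weaker than the metric topology, for which $d$ is jointly sequentially lower semicontinuous.
- **(A2)** Every $d$-bounded sequence in a sublevel set of $\mathcal E$ has a $\sigma$-convergent subsequence.
- **(A3)** $\mathcal E$ is $\sigma$-lower semicontinuous along $d$-bounded sequences.
- **(A4)** $|\partial\mathcal E|$ is $\sigma$-lower semicontinuous along $d$-bounded sequences in sublevel sets of $\mathcal E$, and it is a strong upper gradient.

We use the upper gradient property only for 1-Lipschitz curves in $\operatorname{dom}\mathcal E$, so it suffices to assume it for these.

By (A1)–(A3), the sets

$$K(x,R,c)=\{z\in\overline B_R(x):\mathcal E(z)\le c\}$$

are sequentially $\sigma$-compact. Hence, for $x\in\operatorname{dom}\mathcal E$ and $\lambda\ge0$, the function $\mathcal E+\lambda d(x,\cdot)$ attains its minimum on $\overline B_\tau(x)$. Indeed, it suffices to minimize over $K(x,\tau,\mathcal E(x))$, where the function is sequentially $\sigma$-lower semicontinuous. In particular,

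$$\mathcal E_\tau(x):=\min_{\overline B_\tau(x)}\mathcal E$$

is a real number.

### 2.2 Approximate minimizing movements

**Definition 2.1.** Let $x^0\in\operatorname{dom}\mathcal E$ and $\tau_n=T/n$. An *$n$-step path* consists of points $x_n^0=x^0,x_n^1,\dots,x_n^n$ in $\operatorname{dom}\mathcal E$ with $d(x_n^{k-1},x_n^k)\le\tau_n$. Its *step function* and its *defect* are

$$\bar x_n(t)=x_n^{\lceil t/\tau_n\rceil},\qquad e_n=\sum_{k=1}^n\big(\mathcal E(x_n^k)-\mathcal E_{\tau_n}(x_n^{k-1})\big).$$

Each summand of $e_n$ is nonnegative. The minimizing movement scheme of [17] is the case $e_n=0$.

**Lemma 2.2 (Decrease principle).** *Assume (A1)–(A3). For every $x\in\operatorname{dom}\mathcal E$ and $\tau>0$ there is $z\in B_\tau(x)$ with $\mathcal E(z)\le\mathcal E(x)$ and*

$$\tau\,|\partial\mathcal E|(z)\le\mathcal E(x)-\mathcal E_\tau(x)+\tau^2.$$

*Proof.* Write the right-hand side as $\lambda\tau$, so that $\lambda>0$. Let $z$ minimize $\mathcal E+\lambda d(x,\cdot)$ on $\overline B_\tau(x)$. Comparison with $x$ gives

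$$0\le\lambda d(x,z)\le\mathcal E(x)-\mathcal E(z)\le\mathcal E(x)-\mathcal E_\tau(x)<\lambda\tau.$$

Thus $z$ lies in the open ball, and every $w$ near $z$ is a competitor. For such $w$,

$$\mathcal E(z)-\mathcal E(w)\le\lambda\big(d(x,w)-d(x,z)\big)\le\lambda d(z,w).$$

Hence $|\partial\mathcal E|(z)\le\lambda$. ∎

### 2.3 Proof of convergence and existence

**Theorem 2.3.** *Assume (A1)–(A4). For each $n$ let an $n$-step path from $x^0$ be given, and suppose that $e_n\to0$. Then, along a subsequence, $\bar x_n(t)\overset{\sigma}{\rightharpoonup}u(t)$ for all $t\in[0,T]$. The limit $u$ is 1-Lipschitz, starts at $x^0$ and satisfies (EDE). In particular, it is an ∞-curve of maximal slope.*

*Proof.* **Step 1: Summation.** For $1\le k\le n$, let $z_n^k$ be the point that Lemma 2.2 provides for $x_n^{k-1}$ and $\tau_n$. Put $z_n^0=x^0$ and $\bar z_n(t)=z_n^{\lceil t/\tau_n\rceil}$. Then

$$\tau_n|\partial\mathcal E|(z_n^k)\le\big[\mathcal E(x_n^{k-1})-\mathcal E(x_n^k)\big]+\big[\mathcal E(x_n^k)-\mathcal E_{\tau_n}(x_n^{k-1})\big]+\tau_n^2.$$

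Summing over $1\le k\le\lceil t/\tau_n\rceil$ gives

$$\mathcal E(\bar x_n(t))+\int_0^t|\partial\mathcal E|(\bar z_n(r))\,dr\le\mathcal E(x^0)+e_n+T\tau_n.\tag{2.1}$$

Since $\mathcal E(z_n^k)\le\mathcal E(x_n^{k-1})$, all the points $x_n^k$ and $z_n^k$ therefore lie in one set $K=K(x^0,T,c)$. Moreover,

$$d(\bar x_n(s),\bar x_n(t))\le|t-s|+\tau_n,\qquad d(\bar x_n(t),\bar z_n(t))\le2\tau_n.\tag{2.2}$$

**Step 2: Compactness.** This is the usual Arzelà–Ascoli argument. Pass to a diagonal subsequence along which $\bar x_n(q)$ has a $\sigma$-limit $v_q$ for each rational $q\in[0,T]$. Fix $t\in[0,T]$. By (2.2) and (A1), every subsequential $\sigma$-limit $v$ of $\bar x_n(t)$ or of $\bar z_n(t)$ satisfies

$$d(v,v_q)\le|t-q|\qquad\text{for all rational }q\in[0,T].$$

Any two such limits are within $2|t-q|$ of each other for every $q$, so they coincide. As $K$ is sequentially $\sigma$-compact, both sequences converge to the same point $u(t)\in K$. We have $u(0)=x^0$, and $u$ is 1-Lipschitz by (2.2) and (A1).

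**Step 3: Passage to the limit.** Applying (A3), (A4) and Fatou's lemma to (2.1) yields

$$\mathcal E(u(t))+\int_0^t|\partial\mathcal E|(u(r))\,dr\le\mathcal E(x^0).$$

The opposite inequality follows from (1.1), because $|u'|\le1$. ∎

**Corollary 2.4 (Existence).** *Under (A1)–(A4), for every $x^0\in\operatorname{dom}\mathcal E$ there is a 1-Lipschitz ∞-curve of maximal slope that starts at $x^0$ and satisfies (EDE).*

*Proof.* Let $x_n^k$ minimize $\mathcal E$ on $\overline B_{\tau_n}(x_n^{k-1})$. Then $e_n=0$. ∎

## 3 Banach space setting

From now on the underlying space is a Banach space $\mathcal X$, and we write $E$ for energies on $\mathcal X$.

### 3.1 On $C^1$-perturbations of convex functions

We call $E=E^{\rm c}+E^{\rm d}$ a *$C^1$-perturbation* if $E^{\rm c}$ is proper, convex and lower semicontinuous and $E^{\rm d}\in C^1(\mathcal X)$. Its semi-linearization at $x$ is

$$E^{\rm sl}(z;x)=E^{\rm d}(x)+\langle DE^{\rm d}(x),z-x\rangle+E^{\rm c}(z).$$

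The following standard formula is needed only in Sections 4 and 5.

**Lemma 3.1.** *If $E$ is a $C^1$-perturbation and $x\in\operatorname{dom}E$, then*

$$|\partial E|(x)=\sup_{z\ne x}\frac{\big(E(x)-E^{\rm sl}(z;x)\big)^+}{\|x-z\|}.$$

*Proof.* The functions $E$ and $E^{\rm sl}(\cdot\,;x)$ have the same domain, agree at $x$ and differ by $o(\|z-x\|)$. They therefore have the same slope at $x$. By convexity, the quotient does not decrease as $z$ moves towards $x$ along a segment. Hence its upper limit at $x$ equals its supremum. ∎

### 3.2 Differential inclusions

The Fréchet subdifferential $\partial E(x)$ at $x\in\operatorname{dom}E$ consists of all $\xi\in\mathcal X^*$ with $E(z)\ge E(x)+\langle\xi,z-x\rangle-o(\|z-x\|)$. It is empty outside the domain. Let $\partial^\circ E(x)$ be the set of its elements of least norm. We consider energies with

$$|\partial E|(x)=\min\{\|\xi\|_*:\xi\in\partial E(x)\}\qquad\text{for all }x,\tag{3.1}$$

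where $\min\emptyset=+\infty$. For $v\in\mathcal X$, the inclusion $v\in\partial\|\cdot\|_*(-\xi)$ means that $\|v\|\le1$ and $\langle\xi,v\rangle=-\|\xi\|_*$. Equivalently, $-\xi$ lies in the normal cone of the closed unit ball at $v$.

The next statement is [17, Theorem 3.8]. We include the usual chain rule argument because Section 4 needs it.

**Proposition 3.2.** *Let $E$ satisfy (3.1). Let $u$ be Lipschitz and a.e. differentiable, and let $E\circ u$ agree a.e. with a non-increasing $\psi:[0,T]\to\mathbb R$. Then (InfFlow) is equivalent to*

$$\partial^\circ E(u(t))\neq\emptyset\quad\text{and}\quad u'(t)\in\partial\|\cdot\|_*(-\xi)\ \text{ for all }\xi\in\partial^\circ E(u(t)),\qquad\text{for a.e. }t.\tag{3.2}$$

*Proof.* Let $A\subset(0,T)$ be the set of full measure on which $u$ and $\psi$ are differentiable and $\psi=E\circ u$. For $t\in A$ and $\xi\in\partial E(u(t))$,

$$\psi(s)-\psi(t)\ge\langle\xi,u(s)-u(t)\rangle-o(|s-t|)\qquad\text{as }s\to t\text{ in }A.$$

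Approaching $t$ from both sides gives $\psi'(t)=\langle\xi,u'(t)\rangle$. By (3.1), either condition at $t$ implies $\partial^\circ E(u(t))\ne\emptyset$. For any $\xi$ in this set, (InfFlow) at $t$ reads $\|u'(t)\|\le1$ and $\langle\xi,u'(t)\rangle\le-\|\xi\|_*$. The first of these inequalities forces equality in the second, so together they are the inclusion in (3.2). ∎

### 3.3 Semi-implicit time stepping

Let $E$ be a $C^1$-perturbation and $x^0\in\operatorname{dom}E$. The semi-implicit scheme is

$$x_n^0=x^0,\qquad x_n^k\in\operatorname*{arg\,min}_{w\in\overline B_{\tau_n}(x_n^{k-1})}E^{\rm sl}(w;x_n^{k-1}),\qquad1\le k\le n.\tag{3.3}$$

We add two assumptions.

- **(A5)** $DE^{\rm d}$ is uniformly continuous on $\overline B_T(x^0)$.
- **(A6)** $E^{\rm sl}(\cdot\,;x)$ is $\sigma$-lower semicontinuous for every $x$.

In [17], $DE^{\rm d}$ is assumed to be Lipschitz, which implies (A5). Assumption (A6) is the same as there and serves only to make (3.3) solvable.

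**Theorem 3.3 (Convergence of the semi-implicit scheme).** *Let $E$ satisfy (A1)–(A6). Then (3.3) is solvable. For every choice of solutions there are a subsequence and an ∞-curve of maximal slope $u$, satisfying (EDE), such that $\bar x_n(t)\overset{\sigma}{\rightharpoonup}u(t)$ for all $t\in[0,T]$.*

*Proof.* Let $\omega$ be the modulus of continuity of $DE^{\rm d}$ on $\overline B_T(x^0)$. It is finite because the ball is convex. Write $\tau=\tau_n$, and suppose that $x=x_n^{k-1}\in\operatorname{dom}E$ has been constructed for some $k\le n$. Since $\overline B_\tau(x)\subset\overline B_T(x^0)$, the mean value theorem gives

$$E(w)-\tau\omega(\tau)\le E^{\rm sl}(w;x)\le E(w)+\tau\omega(\tau)\qquad\text{for all }w\in\overline B_\tau(x).\tag{3.4}$$

It therefore suffices to minimize over the sequentially $\sigma$-compact set $K(x,\tau,E(x)+\tau\omega(\tau))$, and (A6) provides a minimizer. For any minimizer $x_n^k$ and any $w\in\overline B_\tau(x)$, (3.4) gives

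$$E(x_n^k)\le E^{\rm sl}(x_n^k;x)+\tau\omega(\tau)\le E^{\rm sl}(w;x)+\tau\omega(\tau)\le E(w)+2\tau\omega(\tau).$$

Thus $e_n\le2T\omega(\tau_n)\to0$, and Theorem 2.3 applies. ∎

## 4 Wasserstein infinity flows

In this section $\mathcal X$ is separable and reflexive, so Lipschitz curves in $\mathcal X$ are a.e. differentiable. The potential $E$ is a $C^1$-perturbation whose part $E^{\rm d}$ is $L$-Lipschitz. We write $g=|\partial E|$.

### 4.1 Preliminaries

Let $\mathcal W_\infty$ be the space of Borel probability measures on $\mathcal X$ with bounded support. The distance $W_\infty(\mu,\nu)$ is the infimum, over all couplings of $\mu$ and $\nu$, of the essential supremum of $\|x-z\|$. Since $E$ is lower semicontinuous and bounded below on bounded sets, the potential energy

$$\mathcal E(\mu)=\int E\,d\mu\in(-\infty,+\infty]$$

is well defined on $\mathcal W_\infty$.

We use two published facts, both of which are also quoted in [17].

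1. Every $C^1$-perturbation satisfies (3.1), and its slope is a strong upper gradient [1, Corollary 1.4.5].
2. Every Lipschitz curve $\mu:[0,T]\to\mathcal W_\infty$ has a *representing measure* [14, Theorem 3.1]. This is a probability measure $\eta$ on $C([0,T];\mathcal X)$, concentrated on Lipschitz curves, under which $u(t)$ has law $\mu_t$ for every $t$, and for which

$$|\mu'|(t)=\big\|\,|u'|(t)\big\|_{L^\infty(\eta)}\qquad\text{for a.e. }t.\tag{4.1}$$

The second fact is needed only to formulate the theorem.

### 4.2 Curves of maximal slope of potential energies

To compute the slope of $\mathcal E$, we again use approximate minimizers, which can be chosen from a countable set. The use of open balls to ensure measurability follows [2].

**Lemma 4.1.** *For $\mu\in\operatorname{dom}\mathcal E$ we have $|\partial\mathcal E|(\mu)=\int g\,d\mu$.*

*Proof.* For $x\in\operatorname{dom}E$ put

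$$m_\tau(x)=\inf_{B_\tau(x)}E,\qquad Q_\tau(x)=\frac{E(x)-m_\tau(x)}{\tau}.$$

Since the ball is open, $m_\tau$ is upper semicontinuous, so $Q_\tau$ is Borel. Lemma 3.1 and the bound $E(z)\ge E^{\rm sl}(z;x)-2L\|z-x\|$ give $0\le Q_\tau\le g+2L$.

By the definition of the slope, $\limsup_{\tau\to0}Q_\tau\le g$. Conversely, fix $z\in\operatorname{dom}E\setminus\{x\}$ and test $m_\tau(x)$ with the point of the segment $[x,z]$ at distance $\tau-\tau^2$ from $x$. Convexity of $E^{\rm c}$ and differentiability of $E^{\rm d}$ give

$$\liminf_{\tau\to0}Q_\tau(x)\ge\frac{E(x)-E^{\rm sl}(z;x)}{\|x-z\|}.$$

By Lemma 3.1, $Q_\tau\to g$ on $\operatorname{dom}E$. Hence $g$ is Borel and

$$\int Q_\tau\,d\mu\to\int g\,d\mu,\tag{4.2}$$

by dominated convergence if the limit is finite and by Fatou's lemma otherwise.

If $W_\infty(\mu,\nu)<\tau$, some coupling is concentrated on $\{\|x-z\|<\tau\}$. Therefore $\mathcal E(\mu)-\mathcal E(\nu)\le\tau\int Q_\tau\,d\mu$. Taking $\tau=W_\infty(\mu,\nu)+W_\infty(\mu,\nu)^2$ and using (4.2), we get $|\partial\mathcal E|(\mu)\le\int g\,d\mu$.

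For the converse, choose points $z_j\in\operatorname{dom}E$ such that the pairs $(z_j,E(z_j))$ are dense in the graph of $E$ in $\mathcal X\times\mathbb R$. For $x\in\operatorname{dom}E$, let $r_\tau(x)$ be the first $z_j$ with

$$\|x-z_j\|<\tau\qquad\text{and}\qquad E(z_j)<m_\tau(x)+\tau^2.$$

This defines a Borel map. The measure $\nu_\tau=(r_\tau)_\#\mu$ satisfies $W_\infty(\mu,\nu_\tau)\le\tau$ and

$$\frac{\mathcal E(\mu)-\mathcal E(\nu_\tau)}{\tau}\ge\int Q_\tau\,d\mu-\tau.$$

Letting $\tau\to0$ gives $|\partial\mathcal E|(\mu)\ge\int g\,d\mu$. ∎

As in [17, Theorem 4.18], the characterization now follows by integrating the upper gradient inequality against $\eta$.

**Theorem 4.2.** *Let $\mu:[0,T]\to\operatorname{dom}\mathcal E$ be Lipschitz with representing measure $\eta$, and let $\mathcal E\circ\mu$ agree a.e. with a non-increasing $\psi:[0,T]\to\mathbb R$. The following are equivalent.*

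*(i) $|\mu'|(t)\le1$ and $\psi'(t)\le-|\partial\mathcal E|(\mu_t)$ for a.e. $t$.*

*(ii) For $\eta$-a.e. $u$, the function $E\circ u$ agrees a.e. with a non-increasing $\psi_u:[0,T]\to\mathbb R$, and (3.2) holds.*

*Proof.* **Step 1: An identity valid under either condition.** By (4.1) and Fubini's theorem, $|\mu'|\le1$ a.e. if and only if $\eta$-a.e. $u$ is 1-Lipschitz. Under (i), Lemma 4.1 gives

$$\int\!\!\int_0^Tg(u(t))\,dt\,d\eta(u)\le\psi(0)-\psi(T)<\infty.$$

Under (ii), Proposition 3.2 gives $|u'|\le1$ and $g\circ u\le-\psi_u'$ a.e., for $\eta$-a.e. $u$. In both cases, therefore, $|\mu'|\le1$ a.e., and $\eta$-a.e. $u$ is 1-Lipschitz with $g\circ u\in L^1(0,T)$ and $E(u(0))<\infty$.

For such $u$, (1.1) shows that $E\circ u$ is finite and continuous, and that

$$\Delta_u(t):=E(u(t))+\int_0^tg(u(r))\,dr$$

is non-decreasing. By Tonelli's theorem and Lemma 4.1, for $s\le t$,

$$\mathcal E(\mu_t)-\mathcal E(\mu_s)+\int_s^t|\partial\mathcal E|(\mu_r)\,dr=\int\big(\Delta_u(t)-\Delta_u(s)\big)\,d\eta(u).\tag{4.3}$$

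**Step 2: (i) ⇒ (ii).** Choose $s_j\downarrow0$ and $t_j\uparrow T$ at which $\mathcal E\circ\mu=\psi$. For these times the left-hand side of (4.3) is at most $0$. Thus, for $\eta$-a.e. $u$, the continuous non-decreasing function $\Delta_u$ is constant. This is (EDE) for $u$, and Proposition 3.2 gives (ii).

**Step 3: (ii) ⇒ (i).** Since $\psi_u'\le-g\circ u$, the function $\Delta_u$ is non-increasing on the dense set where $E\circ u=\psi_u$. It is therefore constant. By (4.3), $\mathcal E\circ\mu$ is absolutely continuous with derivative $-|\partial\mathcal E|(\mu_t)$ a.e. The monotone function $\psi$ agrees with it a.e. and so has the same derivative a.e. ∎

## 5 Relation to adversarial attacks

Let $\mathcal X=\mathbb R^m$, and let $\chi_C$ denote the function that is $0$ on $C$ and $+\infty$ elsewhere. Besides (IFGSM), we consider normalized gradient descent with respect to an arbitrary norm,

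$$x^k=x^{k-1}+\tau v^k,\qquad v^k\in\operatorname*{arg\,min}_{\|v\|\le1}\langle\nabla f(x^{k-1}),v\rangle.\tag{NGD}$$

Up to time $T=\varepsilon$, its iterates automatically respect the budget $\|x-x^0\|\le\varepsilon$.

**Theorem 5.1.** *Let $f\in C^1(\mathbb R^m)$ and $T>0$. Consider either*

*(a) the iteration (IFGSM), with the norm $\|\cdot\|_\infty$ and $C=\overline B_\varepsilon(x^0)$, or*

*(b) the iteration (NGD), with any norm and $C=\mathbb R^m$.*

*Let $x_n^k$ be the iterates with step size $\tau_n=T/n$. Then there is an ∞-curve of maximal slope $u$ for $E=f+\chi_C$ such that, along a subsequence,*

$$\big\|x_n^{\lceil t/\tau_n\rceil}-u(t)\big\|\to0\qquad\text{for all }t\in[0,T].$$

*Proof.* **Step 1: The iterates solve (3.3).** In case (b), this is the definition. In case (a), put $x=x_n^{k-1}\in C$ and $\tau=\tau_n$. Problem (3.3) separates into coordinates. In coordinate $i$, one minimizes $s\mapsto\partial_if(x)\,s$ over

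$$[x_i-\tau,x_i+\tau]\cap[x^0_i-\varepsilon,x^0_i+\varepsilon].$$

A minimizer is the left endpoint if $\partial_if(x)>0$, the right endpoint if $\partial_if(x)<0$, and $x_i$ otherwise. In each case this is $x_i-\tau\operatorname{sign}\partial_if(x)$, clipped to the second interval.

**Step 2: The assumptions hold.** Let $\sigma$ be the norm topology. Since $C$ is closed and closed balls are compact, only (A4) needs an argument. By Lemma 3.1, for $x\in C$,

$$|\partial E|(x)=\sup_{z\in C}\frac{\langle\nabla f(x),x-z\rangle^+}{\|x-z\|},$$

where the quotient is read as $0$ for $z=x$. Each quotient is lower semicontinuous in $x$, and hence so is the slope.

Let $u$ be a Lipschitz curve in $C$ that is differentiable at $t\in(0,T)$. Inserting $x=u(t)$ and $z=u(t\pm\delta)$, and letting $\delta\downarrow0$, gives

$$|(f\circ u)'(t)|\le|\partial E|(u(t))\,\|u'(t)\|.$$

Integration yields (1.1) for such curves. Theorem 3.3 now applies. ∎

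## 6 Conclusion and outlook

The existence of ∞-curves of maximal slope, the convergence of the semi-implicit scheme and the convergence of (IFGSM) are all instances of Theorem 2.3. That theorem asks only that the steps have length at most $\tau$ and that the total defect tends to zero. Other attacks, such as those with inexact gradients, can be checked against the same criterion.

As in [17], convergence is obtained along subsequences. We do not address convergence of the full sequence when the limit curve is not unique, nor losses that fail to be $C^1$, such as those of ReLU networks.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[2] L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Inf. Inference* 12 (2023), 921–968.

[3] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski. *Nonsmooth Analysis and Control Theory.* Springer, 1998.

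[4] S. Daneri, G. Savaré. Lecture notes on gradient flows and optimal transport. arXiv:1009.3737, 2010.

[5] E. De Giorgi, A. Marino, M. Tosques. Problemi di evoluzione in spazi metrici e curve di massima pendenza. *Atti Accad. Naz. Lincei Rend.* 68 (1980), 180–187.

[6] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Curves of descent. *SIAM J. Control Optim.* 53 (2015), 114–138. arXiv:1212.1231.

[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47 (1974), 324–353.

[8] F. Fleißner. Γ-convergence and relaxations for gradient flows in metric spaces: a minimizing movement approach. *ESAIM Control Optim. Calc. Var.* 25 (2019), 28.

[9] M. Gobbino, F. Quattrocchi. On the elliptic regularization of maximal slope curves. arXiv:2611.08377, 2026.

[10] I. J. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572, 2014.

[11] A. D. Ioffe. Metric regularity and subdifferential calculus. *Russian Math. Surveys* 55 (2000), 501–558.

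[12] D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

[13] A. Kurakin, I. Goodfellow, S. Bengio. Adversarial machine learning at scale. arXiv:1611.01236, 2016.

[14] S. Lisini. Absolutely continuous curves in extended Wasserstein–Orlicz spaces. arXiv:1402.7328, 2014.

[15] A. Marino, C. Saccon, M. Tosques. Curves of maximal slope and parabolic variational inequalities on non-convex constraints. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 16 (1989), 281–330.

[16] R. Rossi, A. Mielke, G. Savaré. A metric approach to a class of doubly nonlinear evolution equations and applications. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 7 (2008), 97–169.

[17] L. Weigand, T. Roith, M. Burger. Adversarial flows: A gradient flow characterization of adversarial attacks. *European J. Appl. Math.* 37 (2026), 123–179. Statement numbers refer to the revised version of arXiv:2406.05376.
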